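# The Existence of Rational Model Revisions of $\mathcal{ELI}$ Concepts Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Model change modifies a description logic concept minimally so that it loses given models (eviction), gains given models (reception), or does both at once (revision). We study whether such a change exists for concepts of $\mathcal{ELI}$, the extension of $\mathcal{EL}$ with inverse roles, when the input consists of finitely many finite models. For eviction and reception this is decidable. We prove that for revision it is undecidable, and in fact $\Sigma^0_1$-complete, although no ontology is present. Undecidability holds for a fixed concept, one fixed model to be added, and one model to be removed. It persists when some concept separates the two models and the corresponding eviction and reception both exist. Consequently, the size of a smallest rational revision has no computable bound.

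## 1 Introduction

An agent whose description of a class turns out to be wrong should change it as little as possible, and the result should again be a finite description. In *model change* (Guimarães et al., 2023), the evidence consists of models, which are removed by *eviction* and added by *reception*. Ozaki and Ribeiro (2026) study these operations for description logic (DL) concepts and introduce *revision*, which adds some models while removing others. They show by example that an eviction and a reception performed in sequence need not give a revision, and they propose more expressive DLs as a next step.

This leaves open how far apart the operations really are. A more elaborate procedure might still use eviction and reception to find a revision, or to report that there is none. We show that for $\mathcal{ELI}$ no such procedure exists. The following example shows where the difficulty starts.

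**Example 1.** Noor believes that the meerkats that act as sentinels are the adults, so her concept is $\mathsf{Adult}$. She then sees a juvenile sentinel whose group has an adult member, and a solitary adult that is not a sentinel. The concept $\exists\mathsf{memberOf}.\top$ agrees with both observations, but it is not a minimal change. An adult that belongs to a group belongs to a group with an adult member, namely itself. Hence

$$\exists\mathsf{memberOf}.\exists\mathsf{memberOf}^-.\mathsf{Adult}$$

keeps the same old models, admits fewer new ones, and still agrees with the observations.

In Example 1, minimality forces the old belief to reappear at another place in the new concept. In general, it can force parts of the *new* concept to reappear as well. The copies are then subject to the same requirement. We use this to simulate computations.

After the preliminaries (Sec. 2) and a description of rational revisions (Sec. 3), we obtain the following for $\mathcal{ELI}$ concepts and finite sets of finite models:

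- the existence of a rational eviction or reception is decidable, and so is the existence of a rational revision when the models to be added are directed trees (Sec. 4); and
- the existence of a rational revision is in general $\Sigma^0_1$-complete, even for the fixed concept $B\sqcap\exists s.\top\sqcap\exists t.\top$, a fixed model to be added, and a single model to be removed (Sec. 5).

The second item is our main result. Proofs are in the appendix.

**Related Work** The postulates and their characterisation by symmetric difference are due to Ozaki and Ribeiro (2026), who ask which classes of inputs admit a rational outcome for every concept of $\mathcal{EL}_\bot$ or $\mathcal{ALC}$. We ask whether a given concept has one. The same notion of closeness defines the containment-of-difference repairs of conjunctive queries studied by ten Cate et al. (2025). They relate repairs to generalisations and specialisations, and these to extremal fittings. Sec. 3 is an $\mathcal{ELI}$ version of that analysis. Their queries may contain cycles, whereas our lower bound exploits the fact that a concept is a finite tree.

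Sec. 4 rests on ten Cate et al. (2023), who show that the existence of most specific, weakly most general and unique fitting $\mathcal{ELI}$ concepts is ExpTime-complete. The undecidability results closest to ours concern separability (Funk et al., 2019), least common subsumers and most specific concepts (Jung et al., 2020) in $\mathcal{ELI}$. All of them need an ontology. The word problem from which we reduce is a variant of the shift problem of Endrullis et al. (2017).

## 2 Preliminaries

**DL Concepts** We work over finite signatures of concept names and role names. A *role* is a role name $r$ or its inverse $r^-$. *Concepts* are $\mathcal{ELI}$ concepts, given by

$$C,D ::= \top\mid A\mid C\sqcap D\mid \exists R.C,$$

where $A$ is a concept name and $R$ is a role.

**Semantics** We view an interpretation as a directed graph with concept names as node labels and role names as edge labels. The role $r^-$ traverses $r$-edges backwards. Two elements are *$r$-connected* if they are joined by a possibly empty path of $r$-edges taken in either direction.

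A *model* is an interpretation with a distinguished element, its *point*. It satisfies $C$ if its point does, and $\mathsf{mod}(C)$ is the class of models that satisfy $C$. We write $C\sqsubseteq D$, and say that $C$ *entails* $D$, if $\mathsf{mod}(C)\subseteq\mathsf{mod}(D)$.

A *tree* is a finite model whose edges, with directions ignored, form a tree without loops or parallel edges. It is *directed* if all edges lead away from the point. The syntax tree of a concept $C$ gives a tree $\mathcal I_C$, its *canonical model*. Every tree is the canonical model of a concept.

**Simulations and Products** A *simulation* from $\mathcal I$ to $\mathcal J$ is a relation $Z$ between their domains such that, for all $(d,e)\in Z$:

- every label of $d$ is a label of $e$; and
- for every role $R$, each $R$-successor of $d$ is related by $Z$ to some $R$-successor of $e$.

For models, $\mathcal I\lesssim\mathcal J$ means that some simulation relates their points. Homomorphisms are simulations, and simulations preserve concepts. The *product* $\mathcal I\times\mathcal J$ has the pairs of elements as its domain, with those labels and edges that are present in both components.

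We use three standard facts (see, e.g., Jung et al., 2020; ten Cate et al., 2023).

- **(F1)** $\mathcal I$ satisfies $C$ iff $\mathcal I_C\lesssim\mathcal I$ iff there is a point-preserving homomorphism $\mathcal I_C\to\mathcal I$. In particular, $D\sqsubseteq C$ iff $\mathcal I_D$ satisfies $C$.
- **(F2)** For finite models, $\mathcal I\lesssim\mathcal J$ iff $\mathcal J$ satisfies every concept that $\mathcal I$ satisfies.
- **(F3)** $\mathcal I\times\mathcal J$ satisfies $C$ iff both factors do.

## 3 Model Revision

Let $\mathbb M^+$ be the set of models to be added and $\mathbb M^-$ the set to be removed. From now on, both are finite sets of finite models. A concept *fits* $(\mathbb M^+,\mathbb M^-)$ if it is satisfied by all of $\mathbb M^+$ and by none of $\mathbb M^-$. This is the postulate **success**. A fitting concept is *most specific* if it entails every fitting concept.

Ozaki and Ribeiro (2026, Sec. 5) show that their minimal change postulate, **circumspection**, amounts to minimising the symmetric difference $\oplus$. An operator therefore satisfies their four postulates exactly when each of its outputs is rational in the following sense.

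**Definition 2.** A concept $D$ is a *rational revision* of $C$ by $(\mathbb M^+,\mathbb M^-)$ if it fits and satisfies:

- **circumspection**: no fitting $E$ has $\mathsf{mod}(C)\oplus\mathsf{mod}(E)\subsetneq\mathsf{mod}(C)\oplus\mathsf{mod}(D)$;
- **vacuous-expansion**: if $\mathbb M^+\subseteq\mathsf{mod}(C)$, then $D\sqsubseteq C$;
- **vacuous-removal**: if $\mathbb M^-\cap\mathsf{mod}(C)=\emptyset$, then $C\sqsubseteq D$.

A *rational eviction* of $\mathbb M$ is a rational revision by $(\emptyset,\mathbb M)$. A *rational reception* of $\mathbb M$ is one by $(\mathbb M,\emptyset)$.

The last two notions are the usual ones: they define a maximal definable subset of $\mathsf{mod}(C)\setminus\mathbb M$ and a minimal definable superset of $\mathsf{mod}(C)\cup\mathbb M$, respectively.

**Proposition 3.** *Let $D$ fit $(\mathbb M^+,\mathbb M^-)$. Then $D$ is a rational revision of $C$ iff the applicable condition below holds.*

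1. *If $\mathbb M^+\subseteq\mathsf{mod}(C)$: $D$ is $\sqsubseteq$-maximal among the fitting concepts that entail $C$.*
2. *If $\mathbb M^+\not\subseteq\mathsf{mod}(C)$ and $\mathbb M^-\cap\mathsf{mod}(C)=\emptyset$: $D$ is a most specific concept fitting $(\mathbb M^+\cup\{\mathcal I_C\},\mathbb M^-)$.*
3. *Otherwise, with $\mathcal P$ the product of the models in $\mathbb M^+$:*
$$\mathcal I_{C\sqcap D}\times\mathcal P\ \lesssim\ \mathcal I_D.\tag{$*$}$$

Condition $(*)$ says that receiving $\mathbb M^+$ into $C\sqcap D$ gives back $D$. It is decidable for a given $D$, but the unknown occurs on both sides.

## 4 Eviction and Reception: $\mathcal{ELI}$ Concepts

The first two cases of Proposition 3 reduce to known fitting problems. Table 1 summarises the results of this section and the next.

| Operation | Existence of a rational outcome |
|---|---|
| Eviction | decidable (Thm. 4) |
| Reception | decidable (Thm. 4) |
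| Revision, $\mathbb M^+$ a set of directed trees | decidable (Thm. 4) |
| Revision | $\Sigma^0_1$-complete (Thm. 5) |

*Table 1: Model change for $\mathcal{ELI}$ concepts and finite sets of finite models.*

**Theorem 4.** *Under each of the following assumptions, one can decide whether $C$ has a rational revision by $(\mathbb M^+,\mathbb M^-)$, and compute one if it exists:*

1. *$\mathbb M^+\subseteq\mathsf{mod}(C)$, which covers eviction;*
2. *$\mathbb M^-\cap\mathsf{mod}(C)=\emptyset$, which covers reception;*
3. *all models in $\mathbb M^+$ are directed trees.*

## 5 Revision: $\mathcal{ELI}$ Concepts

Let $C_0=B\sqcap\exists s.\top\sqcap\exists t.\top$.

**Theorem 5.** *For $\mathcal{ELI}$ concepts and finite sets of finite models, the existence of a rational revision is $\Sigma^0_1$-complete.*

*More precisely, there is a fixed model $\mathcal P$, with 52 elements, 11 concept names and 4 role names, for which the following problem is $\Sigma^0_1$-hard: given a finite model $\mathcal N$ over this signature, does $C_0$ have a rational revision by $(\{\mathcal P\},\{\mathcal N\})$? Hardness holds on instances where*

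- *some concept fits $(\{\mathcal P\},\{\mathcal N\})$,*
- *$C_0$ has a rational eviction of $\{\mathcal N\}$, and*
- *$C_0$ has a rational reception of $\{\mathcal P\}$.*

**Corollary 6.** *In the setting of Theorem 5:*

1. *No algorithm decides the existence of a rational revision, even if it may call the procedures for eviction and reception of Theorem 4 arbitrarily often.*
2. *No computable function of $\mathcal N$ bounds the size of a smallest rational revision, where one exists.*
3. *The existence of a fitting concept that satisfies circumspection is undecidable. In the terms of ten Cate et al. (2025), this is the existence of a containment-of-difference repair within the class of tree conjunctive queries.*

The rest of this section describes the reduction.

### 5.1 Words and Rows

A *letter* is a pair $b=(b[1],b[2])\in\{0,1\}^2$. A *marked word* is a sequence of letters $w=w_0\cdots w_m$ together with a position $n$, where $1\le n\le m$. It is *matching* if

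$$w_j[1]=w_{n+j}[2]\qquad\text{for }0\le j\le m-n.$$

Two heads that start at $n_1=0$ and $n_2=n$ and advance together can check this condition.

The role names are $s,t,g,r$. The concept names are $B$, the four letters, and six *tokens* $T^h_j$ with $h\in\{1,2\}$ and $j$ taken modulo 3. The token $T^h_j$ marks the position of head $h$ at time $j$.

**Definition 7.** Fix a marked word $w$. The *blank row* $\mathcal R_\circ$ has

- *cells* $x_0,\dots,x_m$, where $x_\ell$ is labelled $w_\ell$;
- *leaves* $y_1,\dots,y_m$, each labelled with all six tokens; and
- $r$-edges from $x_\ell$ to $x_{\ell+1}$ and to $y_{\ell+1}$, for $\ell<m$.

For $j\ge0$, the row $\mathcal R_j$ extends $\mathcal R_\circ$ as follows, for each $h$ with $n_h+j\le m$. The cell $x_{n_h+j}$ gets the label $T^h_j$. If $j\ge1$, there is also a new element $z^h$, labelled $T^h_{j-1}$, with an $r$-edge to that cell.

Thus $\mathcal R_{m+1}=\mathcal R_\circ$, and we also put $\mathcal R_{-1}=\mathcal R_\circ$. Let $E_w$ be the concept whose canonical model is $\mathcal R_0$ with point $x_0$. We identify $w$ with the sequence of label sets of the cells of $\mathcal R_0$, so that we can speak of regular sets of marked words.

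**Lemma 8.** *From a Turing machine one can compute a non-empty regular set $L$ of marked words, all with $w_0[1]=w_n[2]$, such that $L$ contains a matching word iff the machine halts on the empty input.*

### 5.2 The Two Models

The model to be removed forces every fitting concept to contain an initial row.

**Lemma 9.** *From $L$ one can compute a finite model $\mathcal N$ of $C_0$ such that, for all concepts $D$, the model $\mathcal N$ violates $D$ iff $D\sqsubseteq\exists g.E_w$ for some $w\in L$.*

The model to be added does not depend on $L$. It is assembled from *filters*. For $j$ modulo 3 and $\gamma\in\{0,1\}$, the filter $\mathcal F_{j,\gamma}$ has the following six elements, where $h\in\{1,2\}$.

| Element | Labels | $r$-successors |
|---|---|---|
| $\mathsf k$ | all letters | $\mathsf k,\mathsf k^1,\mathsf k^2,\mathsf y$ |
| $\mathsf k^h$ | $T^h_j$ and the letters $b$ with $b[h]=\gamma$ | $\mathsf k,\mathsf k^1,\mathsf k^2,\mathsf y$ |
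| $\mathsf z^h$ | $T^h_{j-1}$ | $\mathsf k,\mathsf k^h$ |
| $\mathsf y$ | all tokens | none |

Its *entries* are $\mathsf k,\mathsf k^1,\mathsf k^2$. The *blank filter* $\mathcal F_\circ$ is a copy of the restriction to $\{\mathsf k,\mathsf y\}$, with entry $\mathsf k$. Write $s_i=s$ for even $i$ and $s_i=t$ for odd $i$.

**Definition 10.** The model $\mathcal P$ consists of the seven filters, taken disjoint, elements $p_i,q_i$ with $i$ modulo 6, and elements $o,\omega$. Its point is $p_0$. The remaining labels and edges are these:

- $p_i$ is labelled $B$ for odd $i$;
- each of $p_i$, $p_{i+1}$ and $o$ has an $s_i$-edge to $q_i$;
- $p_{2j}$ has $g$-edges to the entries of $\mathcal F_{j,0}$ and $\mathcal F_{j,1}$;
- $o$ has a $g$-edge to the entry of $\mathcal F_\circ$, and an $s$-edge and a $t$-edge to $\omega$;
- $\omega$ has all labels and a loop for every role name.

Since $\mathcal P$ violates $C_0$ and $\mathcal N$ satisfies it, the rational revisions of $C_0$ by $(\{\mathcal P\},\{\mathcal N\})$ are the fitting concepts that satisfy $(*)$.

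### 5.3 Revisions as Computations

The reduction combines three effects.

*Shifting.* In $\mathcal I_{C_0\sqcap D}\times\mathcal P$, the conjunct $C_0$ allows a walk that returns to the point of $\mathcal I_D$ while advancing from $p_0$ to $p_2$. By $(*)$, the tree $\mathcal I_D$ must then contain a shifted image of itself, in which the row for time $j$ is seen through a filter for time $j+1$.

*Folding.* That filter splits the cell under a head into one copy with its letter and one with its token. Together with the next cell and the next leaf, the copies form a cycle of length four. A finite tree can simulate this cycle only by identifying two opposite corners. Identifying the two copies is forbidden by $\mathcal P$. So the next cell is identified with a leaf, and the head advances. The filter also demands that both heads read the same bit.

*Absorbing.* The product has many other parts, and $\mathcal I_D$ must simulate these too. The elements $o$ and $\omega$ allow $D$ to do so in side branches, which cannot be entered through an element whose row has an advancing head.

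The first two effects give Lemma 11, and the third is needed for Lemma 12.

**Lemma 11.** *If $C_0$ has a rational revision by $(\{\mathcal P\},\{\mathcal N\})$, then $L$ contains a matching word.*

**Lemma 12.** *If $L$ contains a matching word, then $C_0$ has a rational revision by $(\{\mathcal P\},\{\mathcal N\})$.*

## 6 Conclusion

For $\mathcal{ELI}$ concepts and finite inputs, the existence of evictions and receptions is decidable and the existence of revisions is not. The cause is minimal change itself, since in the hard instances a fitting concept is always available.

The model $\mathcal P$ has cycles, and by Theorem 4 it cannot be replaced by directed trees. We leave open the intermediate case in which $\mathbb M^+$ consists of several trees with arbitrary edge directions. We also leave open whether one role name suffices for undecidability.

## A Proofs for Section 3

**Proof of Proposition 3.** Consider separately the models inside and outside $\mathsf{mod}(C)$. This shows that $\mathsf{mod}(C)\oplus\mathsf{mod}(E)\subseteq\mathsf{mod}(C)\oplus\mathsf{mod}(D)$ holds iff

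$$C\sqcap D\sqsubseteq E\quad\text{and}\quad\mathsf{mod}(E)\subseteq\mathsf{mod}(C)\cup\mathsf{mod}(D).\tag{1}$$

The two symmetric differences are equal iff $E\equiv D$.

In case 1, vacuous-expansion requires $D\sqsubseteq C$. Then (1) reads $D\sqsubseteq E\sqsubseteq C$, so circumspection is the stated maximality. If the premise of vacuous-removal holds, then $C$ fits, and maximality gives $D\equiv C$.

Now let $\mathbb M^+\not\subseteq\mathsf{mod}(C)$, and let $\mathcal P$ be the product of $\mathbb M^+$. A fitting $E$ does not entail $C$, so $\mathcal I_E$ violates $C$. By (F1), condition (1) therefore reads $C\sqcap D\sqsubseteq E\sqsubseteq D$.

It follows that $D$ satisfies circumspection iff it entails every concept $F$ that is entailed by $C\sqcap D$ and satisfied by all of $\mathbb M^+$. For the forward direction take $E=D\sqcap F$, which fits. For the converse take $F=E$. By (F1)–(F3), this property is $(*)$.

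In case 3 the other two postulates impose nothing, so we are done. In case 2 they add $C\sqsubseteq D$. Then $C\sqcap D\equiv C$, and the property says that $D$ entails every concept satisfied by $\mathcal I_C$ and all of $\mathbb M^+$. This is equivalent to the stated condition, because the conjunction of $D$ with such a concept still fits. ∎

## B Proofs for Section 4

We use the following result of ten Cate et al. (2023, Sec. 5), where $\mathcal{ELI}$ concepts are called tree CQs.

> Given finite sets of finite positive and negative examples, it is decidable whether a most specific fitting concept exists, and whether a $\sqsubseteq$-maximal ("weakly most general") fitting concept exists. In both cases one can be computed if it exists.

Their conventions exclude the concept $\top$ and models whose point has no labels or edges. Such models satisfy only concepts equivalent to $\top$, and $\top$ fits only when there is no negative example, so these cases can be handled directly.

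**Proof of Theorem 4.** For item 1, we compute a finite set $\mathbb D$ of finite models such that $D\sqsubseteq C$ iff no member of $\mathbb D$ satisfies $D$. This is a dual of the tree $\mathcal I_C$ in the sense of Nešetřil and Tardif (2000).

Let $S$ consist of $\top$ and the subconcepts of $C$. The elements of an interpretation $\mathcal J$ are the sets $X\subseteq S$ that contain $\top$, and contain $E\sqcap F\in S$ whenever they contain $E$ and $F$. The element $X$ has all labels except those in $S\setminus X$. There is an $r$-edge from $X$ to $Y$ unless

- $E\in Y$ for some $\exists r.E\in S\setminus X$, or
- $E\in X$ for some $\exists r^-.E\in S\setminus Y$.

By induction on concepts, $X$ satisfies no member of $S\setminus X$. Also, sending each element of an interpretation to the set of members of $S$ that it satisfies is a homomorphism into $\mathcal J$.

Put $\mathbb D=\{(\mathcal J,X)\mid C\notin X\}$. No member satisfies $C$. If $D\not\sqsubseteq C$, then $\mathcal I_D$ maps into a member, which therefore satisfies $D$. By Proposition 3, the rational revisions are thus the $\sqsubseteq$-maximal concepts fitting $(\mathbb M^+,\mathbb M^-\cup\mathbb D)$, and the cited result applies.

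For item 2, either item 1 applies, or case 2 of Proposition 3 and the cited result do.

For item 3, only case 3 of Proposition 3 remains. In a product $\mathcal P$ of directed trees, the point has no incoming edge and every other element has at most one. So the connected component of the point is a tree $\mathcal I_D$. The concept $D$ is satisfied by $\mathbb M^+$ and entails every fitting concept. Hence it fits if any concept does. It satisfies $(*)$ because $\mathcal I_{C\sqcap D}\times\mathcal P\lesssim\mathcal P\lesssim\mathcal I_D$. It thus suffices to test whether $D$ fits. ∎

## C Proofs for Section 5

Throughout, $T$ denotes the conjunction of the six tokens.

### C.1 The Language and the Model to Be Removed

**Proof of Lemma 8.** We adapt the construction of Endrullis et al. (2017). We may assume that the machine is deterministic, has a one-way infinite tape, makes at least one step, and stops exactly in a designated halting state. Write configurations as words in the usual way, padded with blanks. Write $c\vdash c'$ for one step between configurations of equal length. As a set of two-track words, this relation is regular.

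Consider the words with tracks

$$\begin{array}{ll}\text{track 1:}&\#\,c_0'\ \#\,c_1'\cdots\#\,c_{k-1}'\ \#\,c_k\\ \text{track 2:}&\#\,c_0\ \#\,c_1\cdots\#\,c_{k-1}\ \#\,c_k\end{array}$$

where $k\ge1$, $c_0$ is initial, $c_i\vdash c_i'$ for $i<k$, and $c_k$ contains the halting state. Mark the second $\#$. These words form a non-empty regular set.

Such a word is matching iff $\#c_1\cdots\#c_k$ is a prefix of track 1. In that case $c_{i+1}=c_i'$ for $i<k-1$, and $c_k$ is a prefix of $c_{k-1}'$. So the machine reaches the halting state. Conversely, a halting computation padded to a common length gives a matching word.

To obtain $L$, encode the symbols by binary blocks of one fixed length and put the mark at the start of its block. This preserves regularity and does not affect which words are matching. Both $w_0[1]$ and $w_n[2]$ are the first bit of the code of $\#$. ∎

**Proof of Lemma 9.** We use a standard construction of a template from types (cf. Bienvenu et al., 2014). Take a finite automaton for $L$ with initial state $\alpha_0$. Its transitions $\alpha\xrightarrow{\lambda}\beta$ read label sets $\lambda$.

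A *type* is a triple $(\Lambda,\epsilon,X)$ of a label set, a bit and a set of states, such that $\alpha\in X$ whenever $\alpha\xrightarrow{\lambda}\beta$ with $\lambda\subseteq\Lambda$ and $\beta$ final. The labels of this type are $\Lambda$. All $s$-, $t$- and $g$-edges between types are present. There is an $r$-edge from $(\Lambda,\epsilon,X)$ to $(\Lambda',\epsilon',X')$ iff both of the following hold:

- if $\Lambda'$ contains all tokens, then $\epsilon=1$;
- if $\epsilon=1$, $\alpha\xrightarrow{\lambda}\beta$, $\lambda\subseteq\Lambda$ and $\beta\in X'$, then $\alpha\in X$.

The model $\mathcal N$ consists of the types and two elements $\nu,\nu'$ carrying all labels. Its point is $\nu$. All edges within $\{\nu,\nu'\}$ are present, except the $g$-edges leaving $\nu$. Finally, $\nu$ has a $g$-edge to each type with $\alpha_0\notin X$. Clearly $\mathcal N$ satisfies $C_0$.

A type that satisfies $\exists r.T$ has $\epsilon=1$. By backward induction along an accepting run, a type that satisfies $E_w$ for some $w\in L$ has $\alpha_0\in X$. So $\mathcal N$ violates every $\exists g.E_w$ with $w\in L$, and every concept that entails one of them.

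Conversely, suppose that $D$ entails none of them. Give each element $d$ of $\mathcal I_D$ the type $(\Lambda,\epsilon,X)$ defined as follows:

- $\Lambda$ is the label set of $d$;
- $\epsilon=1$ iff $d$ satisfies $\exists r.T$;
- $\alpha\in X$ iff there are a word $\lambda_0\cdots\lambda_k$ accepted from $\alpha$ and a directed $r$-path $d=d_0,\dots,d_k$, where each $d_i$ has the labels $\lambda_i$ and each $d_i$ with $i<k$ satisfies $\exists r.T$.

This assignment preserves labels and edges. By assumption, no $g$-successor of the point gets a type with $\alpha_0\in X$. Map the point to $\nu$, the subtrees at its $g$-successors by the assignment, and everything else to $\nu'$. This is a homomorphism, so $\mathcal N$ satisfies $D$. ∎

### C.2 From Revisions to Matching Words

**Proof of Lemma 11.** Let $D$ be a rational revision and let $d_0$ be the point of $\mathcal I_D$. We regard $\mathcal I_D$ as a part of $\mathcal I_{C_0\sqcap D}$ and put $\mathcal S=\mathcal I_{C_0\sqcap D}\times\mathcal P$. By (F1), $(*)$ and Lemma 9, there are

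- a homomorphism $f:\mathcal I_D\to\mathcal P$ with $f(d_0)=p_0$;
- a simulation $Z$ from $\mathcal S$ to $\mathcal I_D$ that relates $(d_0,p_0)$ to $d_0$; and
- a word $w\in L$ with $D\sqsubseteq\exists g.E_w$.

We show that $w$ is matching. Its suffixes are described by the concepts

$$W_m=w_m,\qquad W_\ell=w_\ell\sqcap\exists r.T\sqcap\exists r.W_{\ell+1}\quad(\ell<m).$$

For $0\le j\le m-n$, say that an element of $\mathcal I_D$ is *at stage $j$* if it has a $g$-successor $e$ such that, for both $h$, some element $r$-connected to $e$ satisfies $T^h_j\sqcap W_{n_h+j}$. The point $d_0$ is at stage 0.

**Claim 1.** *If $d$ is at stage $j$ and $f(d)=p_{2j}$, then $w_j[1]=w_{n+j}[2]$.*

The map $f$ sends everything $r$-connected to $e$ into a single filter $\mathcal F_{j,\gamma}$. In that filter, only $\mathsf k^h$ has both a letter and $T^h_j$. Hence $w_{n_h+j}[h]=\gamma$ for both $h$. This proves Claim 1.

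**Claim 2.** *Let $d$ be at stage $j<m-n$, and let $Z$ relate $(d,p_{2j+2})$ to $d'$. Then $d'$ has a $g$-successor and $f(d')\ne o$. If $f(d')=p_{2j+2}$, then $d'$ is at stage $j+1$.*

Let $e$ witness the stage of $d$, and take second components from $\mathcal F_{j+1,0}$. The pair $(e,\mathsf k)$ is a $g$-successor of $(d,p_{2j+2})$, so $Z$ relates it to a $g$-successor $e'$ of $d'$.

Fix $h$ and put $\ell=n_h+j$, so that $\ell<m$. Let $x$ be $r$-connected to $e$ and satisfy $T^h_j\sqcap W_\ell$. It has $r$-successors $x'$ and $y$ that satisfy $W_{\ell+1}$ and $T$, respectively. So $\mathcal S$ contains the closed walk of $r$-edges

$$(x,\mathsf k)\ \to\ (x',\mathsf k)\ \leftarrow\ (x,\mathsf z^h)\ \to\ (y,\mathsf k^h)\ \leftarrow\ (x,\mathsf k).$$

Its four corners satisfy, in order,

$$w_\ell,\qquad W_{\ell+1},\qquad T^h_j,\qquad T^h_{j+1}.$$

For the second corner, use (F3) and the fact that $\mathsf k$ satisfies all of $W_0,\dots,W_m$.

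As $\mathsf k$ has an $r$-loop, $(e,\mathsf k)$ is $r$-connected to $(x,\mathsf k)$. Follow this connection and then go around the closed walk forever. The simulation $Z$ turns this into an infinite walk of $r$-edges in $\mathcal I_D$ that starts at $e'$. This walk contains an edge whose source has a token. The filter $\mathcal F_\circ$ has no such edge, so $f(d')\ne o$.

A walk in a tree that never immediately retraces an edge visits no element twice. Since $\mathcal I_D$ is finite, the part of our walk that follows the four corners has two equal elements two steps apart. This element simulates two opposite corners. It therefore satisfies

$$w_\ell\sqcap T^h_j\qquad\text{or}\qquad W_{\ell+1}\sqcap T^h_{j+1}.$$

If $f(d')=p_{2j+2}$, then $f$ sends this element into some $\mathcal F_{j+1,\gamma}$, where nothing has both a letter and $T^h_j$. So the second alternative holds. As $e'$ does not depend on $h$, the element $d'$ is at stage $j+1$. This proves Claim 2.

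Call a sequence $a_0,a_1,\dots,a_{2i}$ a *spine* if consecutive members $a_k,a_{k+1}$ have a common $s_k$-successor and all members with odd index are labelled $B$. A spine in $\mathcal I_D$ is *good* if $a_0=d_0$ and, for all $j\le i$, the element $a_{2j}$ is at stage $j$ and $f(a_{2j})=p_{2j}$.

The sequence consisting of $d_0$ alone is a good spine. Given a good spine with $i<m-n$, consider

$$(d_0,p_0),\ (d_0,p_1),\ (a_0,p_2),\ (a_1,p_3),\ \dots,\ (a_{2i},p_{2i+2}).$$

This is a spine in $\mathcal S$. Its first two steps, and the label $B$ on $(d_0,p_1)$, come from $C_0$. Following it with $Z$ gives a spine $a_0',\dots,a_{2i+2}'$ in $\mathcal I_D$ such that $a_0'=d_0$ and $Z$ relates $(a_{2j},p_{2j+2})$ to $a_{2j+2}'$.

We check by induction on $j$ that the new spine is good. Suppose that $j\le i$ and $f(a_{2j}')=p_{2j}$. The only $s$-successor of $p_{2j}$ is $q_{2j}$, whose only predecessor labelled $B$ is $p_{2j+1}$. Thus $f(a_{2j+1}')=p_{2j+1}$. The only $t$-successor of that element is $q_{2j+1}$, so

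$$f(a_{2j+2}')\in\{p_{2j+1},\,p_{2j+2},\,o\}.$$

Claim 2 excludes $o$. It also excludes $p_{2j+1}$, which has no $g$-successor. Hence $f(a_{2j+2}')=p_{2j+2}$, and Claim 2 shows that $a_{2j+2}'$ is at stage $j+1$.

So there is a good spine with $i=m-n$. By Claim 1, $w$ is matching. ∎

### C.3 From Matching Words to Revisions

We first describe how filters act on the rows of a fixed marked word. The *entries* of a product $\mathcal R\times\mathcal F$ of a row and a filter are the pairs of $x_0$ with an entry of $\mathcal F$. Its *reachable part* consists of the pairs that are $r$-connected to an entry. Write $\mathcal R\times\mathcal F\leadsto\mathcal R'$ if the reachable part has a homomorphism to $\mathcal R'$ that sends all entries to $x_0$.

**Lemma 13.** *For $0\le j\le m$, $\gamma\in\{0,1\}$ and every filter $\mathcal F$:*

1. *$\mathcal R_\circ\times\mathcal F\leadsto\mathcal R_\circ$ and $\mathcal R_j\times\mathcal F_\circ\leadsto\mathcal R_\circ$;*
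2. *$\mathcal R_j\times\mathcal F_{j',\gamma}\leadsto\mathcal R_{j'}$ for $j'\in\{j-1,j,j+1\}$.*

*Proof.* For $\mathcal R_\circ\times\mathcal F$, and for $j'=j$, use the first projection.

For the other cases, give $x_\ell$ and $y_\ell$ the *level* $\ell$, and give $z^h$ the level $n_h+j-1$. A pair has the level of its first component, so every edge raises the level by one. The *default map* sends a reachable pair of level $\ell$ to $x_\ell$ if it has no token, and to $y_\ell$ otherwise.

A pair without a token has at most the label $w_\ell$. Call a pair with a token *ordinary* if its first component is a leaf or its second is $\mathsf y$. An ordinary pair has no letter and no outgoing edge, and it is not an entry. If it is reachable, it has an incoming edge, so its level is at least 1.

The default map thus preserves the labels of token-free and ordinary pairs. It also preserves the edges between them, because $x_{\ell+1}$ and $y_{\ell+1}$ are both successors of $x_\ell$. It remains to treat the reachable pairs that have a token and are not ordinary. We find them by comparing token indices modulo 3.

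*The filter is $\mathcal F_\circ$.* There are none.

*The filter is $\mathcal F_{j-1,\gamma}$.* They are among the pairs $(z^h,\mathsf k^h)$, so there are none for $j=0$. Such a pair has only the label $T^h_{j-1}$. Send it to $x_{n_h+j-1}$, which is the cell of its level and has this label in $\mathcal R_{j-1}$.

*The filter is $\mathcal F_{j+1,\gamma}$.* They are the pairs $(x_\ell,\mathsf z^h)$ with $\ell=n_h+j<m$. For $\ell=m$ the pair is isolated and not reachable. Change the default map by

$$(x_\ell,\mathsf z^h)\mapsto z^h,\qquad(y_{\ell+1},\mathsf k^h)\mapsto x_{\ell+1}.$$

These two pairs have only the labels $T^h_j$ and $T^h_{j+1}$, respectively, and their images in $\mathcal R_{j+1}$ have these labels. The first pair has no incoming edge. Its successors are the second pair and the token-free pairs $(x_{\ell+1},\mathsf k)$, $(x_{\ell+1},\mathsf k^h)$ and $(y_{\ell+1},\mathsf k)$. All four go to $x_{\ell+1}$, the successor of $z^h$. Every other edge still has its source sent to a cell and its target sent to the next cell or leaf. ∎

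**Proof of Lemma 12.** Let $w\in L$ be matching.

*The concept.* Let $\mathcal U$ consist of an element $c$ labelled $B$, with an $s$-edge to an element $c_s$, a $t$-edge to an element $c_t$, and a $g$-edge to the start of a directed $r$-path. This path has $m+1$ elements, each carrying all labels.

The tree $\mathcal I_D$ has *anchors* $v_i$ for $-1\le i\le2m+1$, and *links* $u_i$ and *gates* $o_i$ for $-2\le i\le2m+1$. Its point is $v_0$. All copies below are fresh.

- The anchor $v_i$ is labelled $B$ for odd $i$.
- Each of $v_i$, $v_{i+1}$ and $o_i$ that exists has an $s_i$-edge to $u_i$.
- For $0\le j\le m$, the anchor $v_{2j}$ has a $g$-edge to $x_0$ in a copy of $\mathcal R_j$.
- Each gate has a $g$-edge to $x_0$ in a copy of $\mathcal R_\circ$, an $s$-edge to $c_s$ in a copy of $\mathcal U$, and a $t$-edge to $c_t$ in another copy of $\mathcal U$.

*The concept fits.* Since $D\sqsubseteq\exists g.E_w$, the model $\mathcal N$ violates $D$. To map $\mathcal I_D$ to $\mathcal P$, send $v_i,u_i,o_i$ to $p_i,q_i,o$, the copies of $\mathcal U$ to $\omega$, and the blank rows to $\mathcal F_\circ$. Send $\mathcal R_j$ to $\mathcal F_{j,\gamma}$ with $\gamma=w_j[1]$, by

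$$x_{n_h+j}\mapsto\mathsf k^h,\qquad\text{other cells}\mapsto\mathsf k,\qquad\text{leaves}\mapsto\mathsf y,\qquad z^h\mapsto\mathsf z^h.\tag{2}$$

If $x_{n+j}$ exists, its letter is preserved because $w$ is matching. So $\mathcal P$ satisfies $D$.

*The simulation.* Let $\mathcal K$ be $\mathcal I_D$ with the label $B$ added to $v_0$. It satisfies $C_0\sqcap D$, so for $(*)$ it suffices to prove $\mathcal K\times\mathcal P\lesssim\mathcal I_D$.

There is a homomorphism $\sigma:\mathcal K\to\mathcal U$. It sends anchors and gates to $c$, the link $u_i$ to $c_{s_i}$, row elements to the $r$-path according to their level, and each copy of $\mathcal U$ identically onto $\mathcal U$.

Consider a pair $(d,p)$, where $d$ is an anchor or gate and $p\in\{p_0,\dots,p_5,o\}$. Call it *blank* if it has no label and $\mathcal R\times\mathcal F\leadsto\mathcal R_\circ$ whenever $\mathcal R$ is a row attached to $d$ and $\mathcal F$ is a filter attached to $p$. Call a pair of integers $(i,i')$ *aligned* if

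$$i'-i\in\{-2,0,2\},\qquad\text{or}\qquad i'-i=4\text{ and }i<0.$$

Let $Z$ relate:

1. every pair $(d,p)$ to $\sigma(d)$ in every copy of $\mathcal U$;
2. every blank pair to every gate;
3. $(v_i,p_{i'})$ to $v_{i'}$, if $(i,i')$ is aligned and both anchors exist;
4. $(v_0,p_{i'})$ to $v_{i'}$, for $i'\in\{-1,1,3\}$;
5. $(u_i,q_{i'})$ to $u_{i'}$, if $(i,i')$ is aligned and both links exist.

The anchors in clause 4 exist because $m\ge1$.

Suppose that clause 2 or 3 relates $(d,p)$ to $d'$, that $d$ has a row $\mathcal R$, and that $p$ has a filter $\mathcal F$. Then $d'$ has a row $\mathcal R'$ with $\mathcal R\times\mathcal F\leadsto\mathcal R'$. For clause 2 this holds by definition. For clause 3 it holds by Lemma 13, since the difference 4 occurs only at $v_{-1}$, which has no row. Add all these homomorphisms to $Z$.

By clause 3, $Z$ relates $(v_0,p_0)$ to $v_0$. We verify that it is a simulation.

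*Clause 1 and the rows.* Clause 1 is a union of homomorphisms defined on the whole product. The row homomorphisms preserve labels and $r$-edges. The only other edges at their pairs are the $g$-edges from $(d,p)$ to the entries. These are matched in both directions by the $g$-edge from $d'$ to its row.

*Clauses 2–4.* These pairs have no incoming edges and no $r$-edges, and their $g$-edges were just treated. A label can only be $B$, which requires clause 3 or 4 with $i'$ odd. In that case $v_{i'}$ has it too. It remains to match outgoing $s$- and $t$-edges.

- In clause 2, the successors are related by clause 1 to the copies of $c_s$ and $c_t$ next to the gate.
- In clause 3, the successors are $(u_i,q_{i'})$ and $(u_{i-1},q_{i'-1})$. Clause 5 relates them to $u_{i'}$ and $u_{i'-1}$.
- In clause 4, they are $(u_0,q_{i'-1})$ and $(u_{-1},q_{i'})$. The index differences lie in $\{-2,0,2\}$ and $\{0,2,4\}$, respectively. So clause 5 relates them to $u_{i'-1}$ and $u_{i'}$.

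*Clause 5.* The pair $(u_i,q_{i'})$ has no labels and no outgoing edges. Its predecessors, all along $s_i=s_{i'}$, are pairs $(d,p)$ with

$$d\in\{v_i,v_{i+1},o_i\},\qquad p\in\{p_{i'},p_{i'+1},o\}.$$

Blank predecessors are matched by the gate $o_{i'}$. If $d=o_i$ or $p=o$, the pair is blank by Lemma 13. So let $(d,p)=(v_a,p_{a'})$ with $a\in\{i,i+1\}$ and $a'\in\{i',i'+1\}$. We show that this pair is blank or related to $v_{a'}$. Note that $a'-a=i'-i$ whenever $a$ and $a'$ have the same parity.

First let $a'$ be odd. Then $v_{a'}$ exists, since $-2\le a'\le2m+2$.

- If $a$ is odd, then $i<0$ implies $a<0$. So $(a,a')$ is aligned and clause 3 applies.
- If $a=0$, then $i\in\{-1,0\}$. Alignment and $i'\ge-2$ give $a'\in\{-1,1,3\}$, so clause 4 applies.
- If $a$ is even and non-zero, the pair has no label and $p_{a'}$ has no filter. So it is blank.

Now let $a'=2j'$ be even. The pair has no label. If $a$ is odd, then $v_a$ has no row and the pair is blank. Otherwise $a=2j$ with $0\le j\le m$, and three cases remain.

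- If $|j'-j|\le1$ and $0\le j'\le m$, clause 3 applies.
- If $|j'-j|\le1$ and $j'\in\{-1,m+1\}$, then $\mathcal R_{j'}=\mathcal R_\circ$. The pair is blank by Lemma 13.
- If $j'-j=2$, then $i<0$ forces $j=0$ and $j'=2$. As $\mathcal F_{2,\gamma}=\mathcal F_{-1,\gamma}$, the pair is again blank by Lemma 13.

Thus $Z$ is a simulation and $(*)$ holds. By Proposition 3, $D$ is a rational revision. ∎

### C.4 The Main Theorem

**Proof of Theorem 5.** Cases 1 and 2 of Proposition 3 are decidable by Theorem 4. In case 3, we can enumerate all concepts and test fitting and $(*)$ for each. So the problem is in $\Sigma^0_1$. Lemmas 8, 9, 11 and 12 reduce the halting problem to it, with $C_0$ and $\mathcal P$ fixed. The model $\mathcal P$ has $6\cdot6+2+12+2=52$ elements. We check the three additional properties.

*Some concept fits.* Take any $w\in L$. The model $\mathcal N$ violates $\exists g.E_w$. Since $w_0[1]=w_n[2]$, the map (2) with $j=0$ shows that $\mathcal P$ satisfies it.

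*A rational eviction exists.* Put $D_w=C_0\sqcap\exists g.E_w$, and let $w$ be a shortest word in $L$. Suppose that $D_w\sqsubseteq D\sqsubseteq C_0$ and that $\mathcal N$ violates $D$. By Lemma 9, $D\sqsubseteq D_{w'}$ for some $w'\in L$. So the initial row of $w'$ maps homomorphically to that of $w$, preserving $x_0$. As leaves have no letters, cells go to cells of the same level. Hence $w'$ is a prefix of $w$ with the same mark, and $w'=w$ by the choice of $w$. Thus $D\equiv D_w$, and $D_w$ is a rational eviction by Proposition 3.

*A rational reception exists.* Both $\mathcal I_{C_0}$ and $\mathcal P$ satisfy

$$G=\exists s.\exists s^-.C_0\ \sqcap\ \exists t.\exists t^-.C_0.$$

Relate the point of $\mathcal I_{C_0}\times\mathcal P$ and its two successors to the point of $\mathcal I_G$ and its two successors. Add the projection of the product onto each of the two copies of $\mathcal I_{C_0}$ in $\mathcal I_G$. The result is a simulation. So $G$ is the most specific concept satisfied by both models, and it is a rational reception by Proposition 3. ∎

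**Proof of Corollary 6.** Item 1 holds because the procedures of Theorem 4 are themselves algorithms.

For item 2, a computable bound would leave finitely many concepts to test for fitting and $(*)$. This would decide the problem of Theorem 5.

For item 3, the premises of vacuous-expansion and vacuous-removal are false in the hard instances. So the rational revisions there are exactly the fitting concepts that satisfy circumspection. Query repairs take symmetric differences over finite models only. This changes nothing, because the proof of Proposition 3 needs only canonical models as witnesses. ∎
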